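\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Stochastic Gradient Descent Learns\\Equilibrium Equations with Hidden Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns recurrent networks that are observed only at rest, where the state $h\in\R^n$ solves $h=\phi(Ah+u)$. The activation $\phi$ is leaky ReLU, the weight matrix $A$ may be dense and contain cycles, and the input $u$ is an \emph{unobserved} Gaussian vector with unknown mean and covariance. In causal terms, this is a nonlinear structural equation model with feedback in which every pair of variables may be confounded. We show that one pass of stochastic gradient descent over $\tilde O(n/\eps^2)$ independent equilibria recovers $A$ to error $\eps$ in spectral norm, without interventions, instruments or sparsity. This sample size is optimal up to logarithmic factors. The guarantee holds whenever the equation is well-conditioned and each neuron takes both signs with constant probability. The proof rests on i) a dimension-free lower bound on the covariance of the equilibrium features and ii) a spectral-norm convergence result for SGD.
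\end{abstract}

\section{Introduction}

Many systems with feedback are measured only after they have settled. Gene expression levels, average firing rates and market prices are recorded as snapshots, and the outside influences behind each snapshot are usually not recorded at all. A basic model for such data is the rest point of a recurrent neural network,
\begin{equation}\label{main rel}
h=\phi(Ah+u).
\end{equation}
The entry $A_{ij}$ is the direct effect of unit $j$ on unit $i$, and the random vector $u$ collects everything that acts on the network from outside. Equation \eqref{main rel} is the standard layer of a deep equilibrium model \cite{bai,winston}. It is also a cyclic structural equation model, in which correlations among the entries of $u$ represent hidden common causes \cite{forre}.

Two units can be dependent because the first drives the second, because the second drives the first, or because their inputs are correlated. When $\phi$ is linear and $u$ is Gaussian, no amount of data separates these explanations: the law of $h$ is reproduced by $A=0$ and a different Gaussian input. Nonlinearity can restore identifiability \cite{mooij,kivva}. However, the likelihood then contains a Jacobian determinant that depends on the state, and maximizing it is a nonconvex problem. This leaves the following question.
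\begin{quote}
\emph{Can a nonlinear network with feedback loops and an arbitrary pattern of confounding be learned from observational data alone, with polynomial time and sample size?}
\end{quote}
To our knowledge, no such guarantee was available for any class of nonlinear models.

\medskip
\noindent{\bf Contributions:} We answer the question positively for leaky ReLU networks with Gaussian inputs. Given $N\gtrsim n\log^3(N)/\eps^2$ independent copies of $h$, SGD on a convex quadratic loss recovers both $A$ and the input covariance to error $\eps$ in spectral norm. It uses $O(Nn^2)$ operations. Up to logarithms, learning the causal structure therefore costs as much as estimating a covariance matrix. We prove that $\Omega(n/\eps^2)$ samples are necessary, and that our condition on the signs of the neurons cannot be dropped. The network need not be contractive. The results extend to unknown activation slopes, and the fitted network approximates the law of $h$ at a near-optimal rate.

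Our route is the one that Oymak \cite{oymak} introduced for the state equation $h_{t+1}=\phi(Ah_t+Bu_t)$. He compares an increasing activation with a linear one through its secant slopes, shows that the state is a Lipschitz function of Gaussians with a well-conditioned covariance, and deduces that SGD converges linearly from a number of samples proportional to the dimension. His covariance bound uses a fresh input that is independent of the current state, and his regression uses the next state as a label. An equilibrium offers neither. We obtain substitutes for both by integration by parts.

\subsection{Related Work}

\noindent{\bf Recurrent and equilibrium networks:} The results of \cite{oymak} have been extended to noisy dynamics and sharpened \cite{sattar,foster,kowshik}. All of these works observe transitions of the system. For nonlinear equilibrium models, the closest result on weight recovery is due to Dandapanthula and Ramdas \cite{dr}. It treats a single neuron with observed inputs, the population risk, and an initialization near the truth.

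\noindent{\bf Cycles and confounding:} Linear cyclic models can be learned when the noise is independent and non-Gaussian \cite{lacerda}, or, under confounding, when interventions or several environments are available \cite{hyttinen,backshift}. Mooij et al.\ \cite{mooij} study the identifiability of bivariate nonlinear cycles with independent noise. Li et al.\ \cite{li} allow correlated Gaussian noise in acyclic nonlinear models. Forr\'e and Mooij \cite{forre} handle cycles, confounders and nonlinearity together through conditional independences, of which a densely confounded model generally has none. Sethuraman and coauthors \cite{nodags,dccd,reclaim} fit nonlinear cyclic models by maximizing a nonconvex likelihood. The model in \cite{dccd} has correlated Gaussian noise and is the closest to ours. Its guarantee concerns the exact maximizer and identifies an equivalence class of graphs. Piecewise linear simultaneous equations are also classical in econometrics \cite{glm}.

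\noindent{\bf Generative models and score matching:} Kivva et al.\ \cite{kivva} prove that an injective piecewise affine generator with Gaussian latents is identifiable up to an affine map. Identifiability of \eqref{main rel} from infinite data can be deduced from their theorem, so our contribution is the efficient algorithm and its rate. Wu et al.\ \cite{wu} learn a one-layer ReLU generator, which has no recurrent weights. Our loss is a form of Hyv\"arinen's score matching \cite{hyv05}, and the use of a weight that vanishes at a boundary is taken from \cite{hyv07,yu}. Score matching is known to be insensitive to the relative masses of separated regions \cite{koehler}. Here that insensitivity is useful, because it removes the determinant.

\section{Problem Setup}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the least singular value. For a random variable, $\|X\|_{L^k}=(\E|X|^k)^{1/k}$. Scalar functions act on vectors entry by entry, and $\odot$ is the entrywise product. The rows of a matrix $X$ are $X_a$, regarded as column vectors. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on the condition number $\kappa$ defined in Section \ref{sec prelim}. They never depend on $n$.

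\medskip
\noindent{\bf Setup:} The activation is $\phi(x)=\max(\beta x,x)$ with $0\le\beta<1$. The input is $u\sim\Nn(b,\Sigma)$, and $A,b,\Sigma$ are unknown. The pre-activation $s=Ah+u$ satisfies
\begin{equation}\label{pre rel}
s=A\phi(s)+u .
\end{equation}
We are given $N$ independent copies of $s$. For $\beta>0$ this is the same as observing $h$, since $s=\phi^{-1}(h)$. For ReLU ($\beta=0$), our results apply to the structural equation \eqref{pre rel} with $s$ observed.

\medskip
\noindent{\bf Approach:} Split $s$ into its positive and negative parts,
\[
z=z(s)=\begin{bmatrix}\max(s,0)\\ \max(-s,0)\end{bmatrix}\in\R^{2n},\qquad \mu=\E[z].
\]
Each index $a\in\{1,\dots,2n\}$ has a partner $\bar a$ that belongs to the same neuron, and $z_az_{\bar a}=0$. In these coordinates, \eqref{pre rel} is the linear relation $Mz=u$. Our target is the matrix $Q$, where
\begin{equation}\label{reparam}
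M=[\,I-A\quad \beta A-I\,],\qquad Q=M^T\Sigma^{-1}M .
\end{equation}
To see that $Q$ determines the unknowns, set
\[
R_1=\frac{-1}{1-\beta}\begin{bmatrix}\beta I\\ I\end{bmatrix},\qquad R_2=\frac{-1}{1-\beta}\begin{bmatrix}I\\ I\end{bmatrix}.
\]
Then $MR_1=I$ and $MR_2=A$, so that
\begin{equation}\label{decode}
R_1^TQR_1=\Sigma^{-1},\qquad R_1^TQR_2=\Sigma^{-1}A .
\end{equation}

The density of $s$ is $\exp(-\frac12(z-\mu)^TQ(z-\mu))$ times a determinant factor, and this factor is constant on each orthant. We therefore fit the gradient of the log-density away from the orthant boundaries. Let $\omega$ be the $C^2$ step function that equals $0$ on $(-\infty,0]$, equals $10t^3-15t^4+6t^5$ on $[0,1]$, and equals $1$ on $[1,\infty)$. Given an estimate $\hat\mu$ of $\mu$, put $x=z-\hat\mu$. For $\Theta\in\R^{2n\times 2n}$ define
\begin{equation}\label{loss}
\Lc(\Theta;z)=\sum_{a=1}^{2n}\Big[\tfrac12\omega(z_a)(\Theta_a^Tx)^2-\omega'(z_a)\,\Theta_a^Tx-\omega(z_a)\Theta_{aa}\Big].
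\end{equation}
The gradient of this convex quadratic is
\begin{equation}\label{grad}
\nabla\Lc(\Theta;z)=r\,x^T-\diag(\omega(z)),\qquad\text{where}\quad r=\omega(z)\odot(\Theta x)-\omega'(z).
\end{equation}
Algorithm \ref{algo} runs mini-batch SGD on \eqref{loss} and then applies \eqref{decode}.

\begin{algorithm}[t]
\caption{Learning equilibrium equations with hidden inputs}\label{algo}
\begin{algorithmic}[1]
\State {\bf Inputs:} Samples $s^{(1)},\dots,s^{(N)}$, learning rate $\eta$, number of steps $T$.
\State Form disjoint batches $\mathcal B_0,\dots,\mathcal B_T$ of the vectors $z(s^{(t)})$, each of size $m=\lfloor N/(T+1)\rfloor$.
\State $\hat\mu\gets$ average of $\mathcal B_0$, \quad $\Theta^{(0)}\gets 0$.
\For{$\tau=1,\dots,T$}
\State $\Theta^{(\tau)}\gets\Theta^{(\tau-1)}-\frac{\eta}{m}\sum_{z\in\mathcal B_\tau}\nabla\Lc(\Theta^{(\tau-1)};z)$
\EndFor
\State $\hat Q\gets$ symmetric part of $\Theta^{(T)}$.
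\State \Return $\hat\Sigma=(R_1^T\hat QR_1)^{-1}$ and $\hat A=\hat\Sigma R_1^T\hat QR_2$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Preliminaries}\label{sec prelim}

We need the equilibrium to depend stably on the input, and we need every neuron to exercise its nonlinearity.

\begin{definition}[Conditioning and activity]\label{def}
Let $\kappa\ge1$ and $0<\alpha\le1/2$. The network is \emph{$\kappa$-conditioned} if $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $\|A\|\le\kappa$, and
\[
s_{\min}(I-AD)\ge1/\kappa\quad\text{for every diagonal $D$ with entries in $[\beta,1]$.}
\]
It is \emph{$\alpha$-active} if $\alpha\le\Pro(s_i>0)\le1-\alpha$ for every $i$.
\end{definition}

A $\kappa$-conditioned network has exactly one equilibrium for each input (Appendix \ref{app reduce}). The condition on $A$ holds for contractive networks with $\|A\|\le1-1/\kappa$. It also covers the monotone networks of \cite{winston}, whose spectral norm may exceed one.\footnote{Suppose $v^T(I-A)v\ge\gamma\|v\|^2$ for all $v$. If $w=(I-AD)v$, then $(Dv)^Tw\ge\gamma\|Dv\|^2$. Hence $\|Dv\|\le\|w\|/\gamma$ and $\|v\|\le(1+\|A\|/\gamma)\|w\|$.} Activity concerns one neuron at a time and can be checked on the data. Since $\alpha\le 1/2$, a factor $\alpha^{-C}$ absorbs any constant that depends on $\kappa$.

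The next lemma bounds the curvature of the loss \eqref{loss}, and it is the reason SGD succeeds.

\begin{lemma}[Feature covariance]\label{cov lem}
If the network is $\kappa$-conditioned and $\alpha$-active, then for every index $a$,
\[
\alpha^{C}I_{2n}\preceq\E\big[\omega(z_a)(z-\mu)(z-\mu)^T\big]\preceq CI_{2n}.
\]
\end{lemma}

The $2n$ features are functions of only $n$ Gaussian variables, and each feature can depend on all of them. Even so, the lower bound does not decay with $n$.

\subsection{Learning from Equilibria}

\begin{theorem}[Main result]\label{main thm}
Suppose the network is $\kappa$-conditioned and $\alpha$-active. There are constants $C_0,C$, depending only on $\kappa$, for which the following holds. Let $0<\eps\le1$, and let $N\ge2$ satisfy
\begin{equation}\label{sample size}
N\ \ge\ \frac{\alpha^{-C}}{(1-\beta)^4}\cdot\frac{n\log^3N}{\eps^2}.
\end{equation}
Run Algorithm \ref{algo} with $\eta=1/(16\kappa^3)$ and $T=\lceil\alpha^{-C_0}\log N\rceil$. With probability at least $0.99$,
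\[
\|\hat A-A\|\le\eps\qquad\text{and}\qquad\|\hat\Sigma-\Sigma\|\le\eps .
\]
\end{theorem}

The spectral norm bounds every entry. If the nonzero weights exceed $2\eps$ in magnitude, thresholding $\hat A$ therefore returns the exact directed graph, including its cycles and self-loops.

\medskip
\noindent{\bf Sample complexity:} The model has $\Theta(n^2)$ parameters and each equilibrium supplies $n$ numbers. Theorem \ref{main thm} applies once the observed numbers outnumber the parameters by a polylogarithmic factor. The next result shows that the dependence on $n$ and $\eps$ is optimal up to this factor. It also shows that a polynomial dependence on $1/\alpha$ is unavoidable.

\begin{theorem}[Lower bounds]\label{lower thm}
Let $n\ge5$, $\alpha\le1/5$, $\eps\le1/24$ and $0\le\beta<1$. Suppose an estimator uses $N$ samples and achieves $\|\hat A-A\|\le\eps$ with probability at least $2/3$ on every $2$-conditioned, $\alpha$-active network. Then, for an absolute constant $c>0$,
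\[
N\ge c\max\{n/\eps^2,\ 1/\alpha\}.
\]
\end{theorem}

\noindent{\bf Computational complexity:} Each gradient \eqref{grad} costs one matrix-vector product and one outer product. The algorithm reads each sample once, stores $O(n^2)$ numbers, and ends with one matrix inversion. Its total cost is $O(Nn^2)$ arithmetic operations.

\medskip
The fitted network is also an accurate generative model. Set $\hat b=[\,I-\hat A\quad\beta\hat A-I\,]\hat\mu$.

\begin{corollary}[Learning the distribution]\label{kl cor}
In the setting of Theorem \ref{main thm}, with probability at least $0.99$, the network $(\hat A,\hat b,\hat\Sigma)$ has a unique equilibrium for each input, and its law $\hat P$ satisfies $\mathrm{KL}(P\,\|\,\hat P)\le n\eps^2$. Here $P$ is the law of the true equilibrium.
\end{corollary}

By Pinsker's inequality, $\tilde O(n^2/\delta^2)$ samples give total variation error $\delta$. Order $n^2/\delta^2$ is needed even for $A=0$, where the task is to learn a Gaussian \cite{devroye}.

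\section{Main Ideas and Proof Strategy}

The loss \eqref{loss} consists of $2n$ regressions, one for each row of $Q$. The proof has to show that each regression is well-conditioned, and that their errors do not add up in the spectral norm.

For conditioning, we must bound the variance of $v^Tz$ from below by a multiple of $\|v\|^2$. Varying one neuron at a time would only give $\max_av_a^2$. Instead, we move the input in the direction $M(v\odot\omega(z))$. Since $u=Mz$, this moves $z$ in the direction $v\odot\omega(z)$, however complicated the feedback is. Thus $v^Tz$ grows at rate $\sum_av_a^2\omega(z_a)$. The Jacobian of this vector field has Frobenius norm $O(\|v\|)$, and Gaussian integration by parts turns these two facts into Lemma \ref{cov lem}.

For the second point, each row has error of order $\sqrt{n/N}$. Summing the squared errors of the rows would require $N\gtrsim n^2$. The rows have different Hessians, so the expected SGD step contracts the Frobenius norm but need not contract the spectral norm. The following result shows that this is harmless if the noise stays small under every Frobenius contraction.

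\begin{theorem}[Convergence in a second norm]\label{sgd thm}
Let $\Hc$ be a self-adjoint operator on $(\R^{d\times d},\|\cdot\|_F)$ with spectrum in $[\lambda,1/\eta]$, where $\lambda>0$. Let $\|\cdot\|_*$ be a norm with $\|\cdot\|_*\le K\|\cdot\|_F$. From a fixed $\Theta^{(0)}$, consider the iteration
\[
\Theta^{(\tau)}=\Theta^{(\tau-1)}-\eta\big[\Hc(\Theta^{(\tau-1)}-\Theta^\star)+\zeta_\tau(\Theta^{(\tau-1)})\big],
\]
where $\zeta_1,\zeta_2,\dots$ are independent random functions. Suppose there is $\delta\le\lambda/2$ such that
\[
\big(\E\|\Tc\zeta_\tau(\Theta)\|_*^2\big)^{1/2}\le\delta\,(1+\|\Theta-\Theta^\star\|_*)
\]
for all $\tau$, all fixed $\Theta$, and all fixed linear maps $\Tc$ that do not increase the Frobenius norm. Then
\[
\big(\E\|\Theta^{(\tau)}-\Theta^\star\|_*^2\big)^{1/2}\le K\Big(1-\frac{\eta\lambda}{2}\Big)^{\tau}\|\Theta^{(0)}-\Theta^\star\|_F+\frac{2\delta}{\lambda}.
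\]
\end{theorem}

To verify the noise condition, we view the gradient \eqref{grad} as a vector of length $4n^2$. The Gaussian Poincar\'e inequality shows that, near the target, its variance is $O(\log n)$ in every direction. Frobenius contractions preserve this property, and it gives spectral-norm noise of order $\sqrt{n/m}$, up to logarithms, for a batch of size $m$.

Neither argument uses the particular form of $M$ in \eqref{reparam}, so we prove the result under a more general assumption.

\begin{assumption}[Well-behaved equilibrium]\label{ass}
For some $M\in\R^{n\times 2n}$, the map $\Psi(s)=Mz(s)$ satisfies
\[
\kappa^{-1}\|s-s'\|\le\|\Psi(s)-\Psi(s')\|\le\kappa\|s-s'\|\quad\text{for all }s,s'.
\]
The observed vector solves $\Psi(s)=u$, where $u\sim\Nn(b,\Sigma)$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Moreover, $\alpha\le\Pro(s_i>0)\le1-\alpha$ for all $i$.
\end{assumption}

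\begin{theorem}[General result]\label{gen thm}
Suppose Assumption \ref{ass} holds and let $Q=M^T\Sigma^{-1}M$. For suitable constants $C_0,C$, take $\eta=1/(2\kappa^3)$ and $T=\lceil\alpha^{-C_0}\log N\rceil$. If $0<\eps\le1$, $N\ge2$ and $N\ge\alpha^{-C}\eps^{-2}n\log^3N$, then with probability at least $0.99$ the estimates of Algorithm \ref{algo} satisfy
\[
\|\hat Q-Q\|\le\eps\qquad\text{and}\qquad\|\hat\mu-\mu\|\le\eps .
\]
\end{theorem}

Theorem \ref{main thm} follows by taking $M$ as in \eqref{reparam}. A second choice of $M$ gives the result of the next section.

\section{Learning Unknown Activations}

So far the slope was known and shared by all neurons. Now let neuron $i$ have its own unknown slope $\beta_i>0$, and write $\Lambda=\diag(\beta_1,\dots,\beta_n)$. We can no longer compute $s$, but $h$ itself satisfies
\begin{equation}\label{unknown M}
Mz(h)=u\qquad\text{with}\quad M=[\,I-A\quad A-\Lambda^{-1}\,].
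\end{equation}
Rescaling one of these equations trades a self-loop against a slope, so we assume $A_{ii}=0$. Put
\[
R_3=-\begin{bmatrix}I\\ I\end{bmatrix},\qquad R_4=\begin{bmatrix}I\\ 0\end{bmatrix},\qquad E=\Lambda^{-1}-I .
\]
Then $MR_3=E$ and $MR_4=I-A$. For $Q=M^T\Sigma^{-1}M$, the matrix $Y=(R_3^TQR_3)^{-1}R_3^TQR_4$ therefore equals $E^{-1}(I-A)$, and
\begin{equation}\label{decode2}
E_{ii}=1/Y_{ii},\qquad A=I-EY,\qquad\Sigma=E(R_3^TQR_3)^{-1}E,\qquad\Lambda=(I+E)^{-1}.
\end{equation}

\begin{theorem}[Unknown slopes]\label{slope thm}
Suppose $A_{ii}=0$ and $\beta_i\in[1/\kappa,1-1/\kappa]$ for all $i$. Suppose the network is $\alpha$-active and $\kappa$-conditioned, with $D_{ii}\in[\beta_i,1]$ in Definition \ref{def}. Run Algorithm \ref{algo} on samples of $h$ with $\eta=1/(16\kappa^6)$ and $T=\lceil\alpha^{-C_0}\log N\rceil$, and decode by substituting $\hat Q$ for $Q$ in $Y$ and \eqref{decode2}. If $0<\eps\le1$, $N\ge 2$ and $N\ge\alpha^{-C}\eps^{-2}n\log^3N$, then with probability at least $0.99$ each of $A$, $\Sigma$ and $\Lambda$ is recovered to error $\eps$ in spectral norm.
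\end{theorem}

\section{Conclusions}

The weights of a leaky ReLU network can be recovered from its equilibria alone, in the presence of feedback and of arbitrarily patterned Gaussian confounding. A single pass of SGD does so with a near-optimal number of samples. Our study is theoretical, and it leaves several questions open.
\begin{itemize}
\item {\bf Other activations:} For a smooth activation such as $\tanh$, the determinant is not locally constant. For ReLU with only $h$ observed, half of the features are missing. Our proof covers neither case.
\item {\bf Input law:} Some restriction on $u$ is necessary, since otherwise every $A$ explains the data through $u=s-A\phi(s)$. It would be useful to know which non-Gaussian families permit efficient learning.
\item {\bf Conditioning:} The exponent $C$ in \eqref{sample size} grows with $\kappa$. We do not know whether the sample size can be made polynomial in $\kappa$ and $1/\alpha$ jointly.
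\end{itemize}

\appendix

\section{Convergence Result for SGD}

\begin{proof}[Proof of Theorem \ref{sgd thm}]
Let $\Delta_\tau=\Theta^{(\tau)}-\Theta^\star$, $\mathcal P=\mathrm{Id}-\eta\Hc$ and $\gamma=1-\eta\lambda$. Then $\|\mathcal PX\|_F\le\gamma\|X\|_F$ for all $X$, and
\[
\Delta_\tau=\mathcal P^\tau\Delta_0-\eta\sum_{j=1}^\tau\mathcal P^{\tau-j}\zeta_j(\Theta^{(j-1)}).
\]
Write $D_\tau=(\E\|\Delta_\tau\|_*^2)^{1/2}$. The operator $\mathcal P^{\tau-j}$ is $\gamma^{\tau-j}$ times a fixed Frobenius contraction, and $\zeta_j$ is independent of $\Theta^{(j-1)}$. We apply the noise condition conditionally on $\Theta^{(j-1)}$ and use Minkowski's inequality to get
\[
D_\tau\le U_\tau:=K\gamma^\tau\|\Delta_0\|_F+\eta\delta\sum_{j=1}^\tau\gamma^{\tau-j}(1+D_{j-1}).
\]
Since $\delta\le\lambda/2$ and $D_{\tau-1}\le U_{\tau-1}$,
\[
U_\tau=\gamma U_{\tau-1}+\eta\delta(1+D_{\tau-1})\le(1-\eta\lambda/2)U_{\tau-1}+\eta\delta .
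\]
Iterating this inequality from $U_0=K\|\Delta_0\|_F$ proves the theorem.
\end{proof}

\section{Properties of the Equilibrium}

Assumption \ref{ass} is in force in this appendix and the next. We write $u=b+\Sigma^{1/2}g$ with $g\sim\Nn(0,I_n)$. On the open orthant containing $s$, the map $\Psi$ is linear. Its matrix $J(s)$ has singular values in $[1/\kappa,\kappa]$, and its $i$th column depends only on the sign of $s_i$. The two blocks of $M$ are such matrices up to sign, so $\|M\|\le\sqrt2\kappa$ and $\|Q\|\le2\kappa^3$.

\begin{lemma}[Lipschitz property and density]\label{lip lem}
The map $\Psi$ is a bijection of $\R^n$, and the following hold.
\begin{itemize}
\item The vectors $s$ and $z$ are $\kappa^{3/2}$-Lipschitz functions of $g$. For all $v$ and $k\ge1$, we have $\var[v^Tz]\le\kappa^3\|v\|^2$ and $\|v^T(z-\mu)\|_{L^k}\le C\sqrt k\|v\|$.
\item For all $i$, $|\E s_i|\le C\sqrt{\log(1/\alpha)}$.
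\item The density of $s$ is
\begin{equation}\label{density}
p(s)=\frac{|\det J(s)|}{\sqrt{\det(2\pi\Sigma)}}\exp\Big(-\frac12(z-\mu)^TQ(z-\mu)\Big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The map $\Psi$ is continuous and injective, so its image is open by invariance of domain. The lower Lipschitz bound makes the image closed. Hence $\Psi$ is onto, and $s=\Psi^{-1}(b+\Sigma^{1/2}g)$ is $\kappa^{3/2}$-Lipschitz in $g$. The map $s\mapsto z(s)$ is $1$-Lipschitz, so Lemma \ref{gauss} gives the first item.

With probability at least $\alpha$, the variable $s_i$ lies on the other side of zero from its mean. Gaussian concentration then gives $\alpha\le\exp(-(\E s_i)^2/(2\kappa^3))$, which is the second item. For the third, change variables on each orthant and note that $b=\E[Mz]=M\mu$, so that $u-b=M(z-\mu)$.
\end{proof}

Activity is assumed for single neurons. The next lemma upgrades it to pairs.

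\begin{lemma}[Pairs of neurons]\label{pair lem}
There is $\alpha_0=\alpha^{C}$ such that $\Pro(z_a\ge2,\ z_j\ge2)\ge\alpha_0$ for all indices $a,j$ with $j\ne\bar a$. In particular, $\mu_a\ge2\alpha_0$.
\end{lemma}

\begin{proof}
Let $S$ be the set of one or two neurons to which $a$ and $j$ belong. The event contains $\{s_S\in B\}$ for a cube $B\subset[-3,3]^S$ of side one. We move probability mass into $B$ by a translation.

\noindent{\bf i) Effect of a translation:} Let $t\in\R^n$ be supported on $S$. The vector $w=\Psi(s+t)-\Psi(s)$ has norm at most $\kappa\|t\|$. It lies in the span of the columns of $M$ that belong to $S$, which is a fixed subspace of dimension at most four. Let $\Pi$ be the orthogonal projection onto this subspace and set $y(s)=\Pi\Sigma^{-1}(\Psi(s)-b)$. The ratio of the exponential factors in \eqref{density} at $s+t$ and at $s$ is
\[
\exp\big(-w^Ty(s)-\tfrac12w^T\Sigma^{-1}w\big)\ge\exp\big(-\kappa\|t\|\|y(s)\|-\kappa^3\|t\|^2\big).
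\]
The matrices $J(s)$ and $J(s+t)$ differ in at most two columns. Hence $J(s)^{-1}J(s+t)$ has at most two eigenvalues different from $1$. Its least singular value is at least $\kappa^{-2}$, so these eigenvalues have modulus at least $\kappa^{-2}$. For almost every $s$, we conclude that
\begin{equation}\label{shift}
p(s+t)\ge\kappa^{-4}\exp\big(-\kappa\|t\|\|y(s)\|-\kappa^3\|t\|^2\big)\,p(s).
\end{equation}

\noindent{\bf ii) Choice of the translation:} Let $\ell=\sqrt{\log(1/\alpha)}\ge\sqrt{\log2}$. We have $\E\|y(s)\|^2=\operatorname{tr}(\Pi\Sigma^{-1})\le4\kappa$. By Lemma \ref{lip lem} and Markov's inequality, the set
\[
\Omega=\{s:\ \|y(s)\|\le C,\ \ |s_i|\le C\ell\ \text{ for } i\in S\}
\]
has probability at least $1/2$. Cover $[-C\ell,C\ell]^S$ by $O(\ell^2)$ cubes of side one. For one of these cubes, say $B'$, the set $\Omega'=\Omega\cap\{s_S\in B'\}$ has probability at least $c/\ell^2$. Let $t$ translate $B'$ onto $B$, so that $\|t\|\le C\ell$. By \eqref{shift},
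\[
\Pro(s_S\in B)\ge\int_{\Omega'}p(s+t)\,ds\ge c\,\ell^{-2}e^{-C\ell^2}\ge\alpha^{C'} .\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for affine functions]\label{affine thm}
Fix an index $a$. For every $v\in\R^{2n}$ with $v_{\bar a}=0$ and every $v_0\in\R$,
\[
\E\big[\omega(z_a)(v^Tz+v_0)^2\big]\ge c\,\alpha_0^2\|v\|^2 .
\]
\end{theorem}

\begin{proof}
Regard $f=v^Tz+v_0$ as a function of $g$. Define
\[
w=v\odot\omega(z),\qquad V(g)=\omega(z_a-1)\,\Sigma^{-1/2}Mw,\qquad Z=g^TV-\operatorname{div}V .
\]
The field $V$ is bounded and Lipschitz.

\noindent{\bf i) Derivative of $f$ along $V$:} Almost surely no entry of $s$ is zero. Fix such a point. The vector $w$ vanishes at every index where $z$ does. Hence, for small $|t|$, we have $z+tw=z(s')$ for some $s'$, and $\Psi(s')=u+tMw$. Since $\Psi$ is injective, the feature vector at $g+t\Sigma^{-1/2}Mw$ is exactly $z+tw$. It follows that
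\[
\nabla f^TV=\omega(z_a-1)\,v^Tw=\sum_{j\ne\bar a}v_j^2\,\omega(z_a-1)\omega(z_j).
\]
Lemma \ref{pair lem} now gives $\E[\nabla f^TV]\ge\alpha_0\|v\|^2$.

\noindent{\bf ii) Size of $Z$:} We have $\|V\|\le C\|v\|$. Let $\nabla z$ be the Jacobian of $z$ in $g$, so that $\|\nabla z\|\le\kappa^{3/2}$. Almost everywhere,
\[
\nabla V=\Sigma^{-1/2}M\Big[\omega(z_a-1)\diag(v\odot\omega'(z))+\omega'(z_a-1)\,we_a^T\Big]\nabla z .
\]
The bracket has Frobenius norm at most $C\|v\|$, and the outer factors have bounded spectral norm. Thus $\|\nabla V\|_F\le C\|v\|$, and Lemma \ref{stein} gives $\E Z^2\le C\|v\|^2$.

\noindent{\bf iii) Conclusion:} The field $V$ vanishes on the open set $\{z_a<1\}$, and hence so does $Z$. Outside this set $\omega(z_a)=1$. By Lemma \ref{stein} and the Cauchy--Schwarz inequality,
\[
\alpha_0\|v\|^2\le\E[\nabla f^TV]=\E[fZ]\le C\|v\|\,\big(\E[\omega(z_a)f^2]\big)^{1/2}.\qedhere
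\]
\end{proof}

From here until the end of Appendix \ref{app grad}, we fix a vector $\hat\mu$ with $\|\hat\mu-\mu\|\le\alpha_0$ and set $x=z-\hat\mu$. Lemmas \ref{lip lem} and \ref{pair lem} give
\begin{equation}\label{x facts}
\min_a\hat\mu_a\ge\alpha_0,\qquad\E[xx^T]\preceq2\kappa^3I,\qquad\|v^Tx\|_{L^k}\le C\sqrt k\|v\| .
\end{equation}

\begin{lemma}[Hessian bounds]\label{hess lem}
There is $\lambda=\alpha^C$ such that $\Gamma_a=\E[\omega(z_a)xx^T]$ satisfies $\lambda I\preceq\Gamma_a\preceq2\kappa^3I$ for every $a$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{x facts} and $0\le\omega\le1$. For the lower bound, let $v'$ be $v$ with its entry $\bar a$ set to zero. Whenever $\omega(z_a)>0$ we have $z_{\bar a}=0$, and therefore
\[
v^Tx=v'^Tx-v_{\bar a}\hat\mu_{\bar a}.
\]
The right side is $v'^Tz$ plus a constant, so Theorem \ref{affine thm} gives $\|v'\|^2\le C\alpha_0^{-2}\,v^T\Gamma_av$. The same identity and $\E\omega(z_a)\ge\alpha_0$ give
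\[
\alpha_0^3v_{\bar a}^2\le\E\big[\omega(z_a)(v'^Tx-v^Tx)^2\big]\le4\kappa^3\|v'\|^2+2v^T\Gamma_av .
\]
Together these bounds yield $\|v\|^2\le C\alpha_0^{-5}\,v^T\Gamma_av$.
\end{proof}

\section{Properties of the Stochastic Gradient}\label{app grad}

Centering at $\hat\mu$ in place of $\mu$ moves the minimizer of the expected loss in only one entry per row. Define $\Theta^\star$ by
\[
\Theta^\star_a=Q_a-\frac{Q_a^T(\hat\mu-\mu)}{\hat\mu_{\bar a}}\,e_{\bar a}.
\]
The difference $\Theta^\star-Q$ is a diagonal matrix times a permutation matrix. Hence
\begin{equation}\label{target}
\|\Theta^\star-Q\|\le2\kappa^3\|\hat\mu-\mu\|/\alpha_0\qquad\text{and}\qquad\|\Theta^\star\|\le4\kappa^3 .
\end{equation}
Let $\nu_a=\E[\omega(z_a)x]$, which has norm at most $C$ by \eqref{x facts}. For $X\in\R^{2n\times2n}$ define
\[
(\Hc X)_a=\Gamma_aX_a,\qquad\nu(X)=(\nu_a^TX_a)_{a=1}^{2n},\qquad\|X\|_*=\|X\|+\|\nu(X)\| .
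\]
Then $\|X\|_*\le C\|X\|_F$. By Lemma \ref{hess lem}, $\Hc$ is self-adjoint with spectrum in $[\lambda,2\kappa^3]$.

\begin{lemma}[Mean of the gradient]\label{mean lem}
For every $\Theta$, the quantities in \eqref{grad} satisfy
\[
\E[\nabla\Lc(\Theta;z)]=\Hc(\Theta-\Theta^\star)\qquad\text{and}\qquad\E[r]=\nu(\Theta-\Theta^\star).
\]
\end{lemma}

\begin{proof}
Both sides are affine in $\Theta$ with the same linear part, so it suffices to treat $\Theta=\Theta^\star$. Let the index $a$ belong to neuron $i$, and fix nonzero values for the other entries of $s$. Parametrize the half-line $\{z_a>0\}$ by $z_a$. The determinant in \eqref{density} is constant on this half-line, so the derivative of $\log p$ along it is $-Q_a^T(z-\mu)$. Moreover, $\omega(0)=0$, and $p$ has Gaussian decay because $Q_{aa}>0$. We integrate by parts in $z_a$ and then integrate over the other entries. For every affine function $f$ of $z$, this gives
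\[
\E\big[\omega(z_a)\,Q_a^T(z-\mu)\,f\big]=\E\big[\omega'(z_a)f+\omega(z_a)\,\partial f/\partial z_a\big].
\]
On $\{z_a>0\}$ we have $x_{\bar a}=-\hat\mu_{\bar a}$, and so $Q_a^T(z-\mu)=(\Theta_a^\star)^Tx$. The choice $f=1$ now gives $\E[r_a]=0$. The choices $f=x_j$ give $\E[r_ax]=\E[\omega(z_a)]e_a$, so row $a$ of the expected gradient vanishes.
\end{proof}

\begin{lemma}[Variance in every direction]\label{var lem}
Fix $\Theta$ and let $R=1+\|\Theta-\Theta^\star\|_*$. For every matrix $W$,
\[
\var\big[\langle W,\nabla\Lc(\Theta;z)\rangle\big]\le CR^2\log(2n)\,\|W\|_F^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|W\|_F=1$. We have $\|\Theta\|\le CR$ by \eqref{target}, and $\|\E r\|\le R$ by Lemma \ref{mean lem}. Since $z$ is Lipschitz in $g$, Lemma \ref{gauss} gives
\begin{equation}\label{poincare}
\var[f(z)]\le\kappa^3\,\E\|\nabla f(z)\|^2
\end{equation}
for every $C^1$ function $f$ on $\R^{2n}$ whose gradient grows at most polynomially. The Jacobian of $r$ with respect to $z$ is
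\[
F=\diag(\omega(z))\,\Theta+\diag\big(\omega'(z)\odot(\Theta x)-\omega''(z)\big).
\]
Thus $\|F\|\le C(R+\max_a|\Theta_a^Tx|)$. Applying \eqref{x facts} with $k=\max\{4,\log(2n)\}$ to the $2n$ terms of the maximum, we find
\begin{equation}\label{F bound}
(\E\|F\|^4)^{1/2}\le CR^2\log(2n).
\end{equation}
The function of interest is $f(z)=r^TWx-\sum_aW_{aa}\omega(z_a)$, and its gradient is
\[
\nabla f=F^TWx+W^Tr-\big(W_{aa}\omega'(z_a)\big)_{a=1}^{2n}.
\]
The last term has norm at most $C$. For the first term, Minkowski's inequality and \eqref{x facts} give
\[
(\E\|Wx\|^4)^{1/2}\le\sum_a\|W_a^Tx\|_{L^4}^2\le C,
\]
so $\E\|F^TWx\|^2\le CR^2\log(2n)$ by \eqref{F bound}. For the second term, we apply \eqref{poincare} to each entry of $W^Tr$ and obtain
\[
\E\|W^Tr\|^2\le\|W^T\E r\|^2+\kappa^3\,\E\|F^TW\|_F^2\le R^2+\kappa^3\,\E\|F\|^2\le CR^2\log(2n).
\]
Applying \eqref{poincare} to $f$ finishes the proof.
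\end{proof}

\begin{lemma}[Noise of a batch]\label{noise lem}
Fix $\Theta$, and let $\zeta$ be the average of $m$ independent copies of $\nabla\Lc(\Theta;z)-\E\nabla\Lc(\Theta;z)$. If the linear map $\Tc$ does not increase the Frobenius norm, then
\[
(\E\|\Tc\zeta\|_*^2)^{1/2}\le\delta\,(1+\|\Theta-\Theta^\star\|_*),\qquad\text{where}\quad\delta=C\log(2n)\Big(\sqrt{\frac nm}+\frac{n\log(2m)}{m}\Big).
\]
\end{lemma}

\begin{proof}
Let $R$ be as in Lemma \ref{var lem}, and write $\Tc\zeta=\frac1m\sum_{t=1}^mX^{(t)}$. The summands are independent copies of the centered matrix $X=\Tc(\nabla\Lc-\E\nabla\Lc)$. The adjoint of $\Tc$ is also a Frobenius contraction, so Lemma \ref{var lem} gives
\[
\E\langle W,X\rangle^2\le\sigma^2\|W\|_F^2\quad\text{for all }W,\qquad\text{where }\sigma^2=CR^2\log(2n).
\]
For a unit vector $v$, we sum this bound over $W=ve_j^T$, $1\le j\le 2n$, and then over $W=e_jv^T$. We also sum it over $W=e_a\nu_a^T$. The results are
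\[
\|\E XX^T\|\le2n\sigma^2,\qquad\|\E X^TX\|\le2n\sigma^2,\qquad\E\|\nu(X)\|^2\le Cn\sigma^2 .
\]
The last inequality gives $\E\|\nu(\Tc\zeta)\|^2\le Cn\sigma^2/m$.

Next, \eqref{x facts} gives $\|r_a\|_{L^{2k}}\le CR\sqrt k$ and $\|x_a\|_{L^{2k}}\le C\sqrt k$. Since $\|\nabla\Lc\|_F\le\|r\|\|x\|+\sqrt{2n}$, we get $(\E\|X\|_F^k)^{1/k}\le CRnk$. The choice $k=\max\{2,\log m\}$ yields
\[
\big(\E\max_{t\le m}\|X^{(t)}\|^2\big)^{1/2}\le m^{1/k}\,CRnk\le CRn\log(2m).
\]
Theorem \ref{tropp thm} now gives
\[
(\E\|\Tc\zeta\|^2)^{1/2}\le C\sqrt{\frac{n\sigma^2\log(2n)}{m}}+\frac{CRn\log(2n)\log(2m)}{m}.
\]
Adding the bounds on the two parts of $\|\cdot\|_*$ proves the lemma.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{gen thm}}

Choose $C_0$ so that $\alpha^{-C_0}\ge1/(\eta\lambda)$. Then $(1-\eta\lambda/2)^T\le N^{-1/2}$. Given any constant $C_1$, a large enough $C$ in the sample size condition ensures that $N\ge2n$ and
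\begin{equation}\label{batch size}
m\ge\alpha^{-2C_1}\eps^{-2}\,n\log^2N .
\end{equation}
The constants $C_2,C_3,C_4$ below do not depend on $C_1$.

By Lemma \ref{lip lem}, $\E\|\hat\mu-\mu\|^2\le2n\kappa^3/m$. Hence, with probability at least $0.995$,
\[
\|\hat\mu-\mu\|\le C_2\alpha^{C_1}\eps .
\]
For large $C_1$, this is at most $\alpha_0\eps/(4\kappa^3)$. Condition on such a value of $\hat\mu$. The results of Appendix \ref{app grad} then apply, and \eqref{target} gives $\|\Theta^\star-Q\|\le\eps/2$.

The remaining batches are independent of each other and of $\hat\mu$. By Lemma \ref{mean lem}, the iteration has the form required in Theorem \ref{sgd thm}. By Lemma \ref{noise lem} and \eqref{batch size}, the noise condition holds with $\delta\le C_3\alpha^{C_1}\eps$. This is at most $\lambda/2$ for large $C_1$. Since $\|\Theta^\star\|_F\le4\kappa^3\sqrt{2n}$, Theorem \ref{sgd thm} gives
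\[
\big(\E\|\Theta^{(T)}-\Theta^\star\|^2\big)^{1/2}\le C_4\sqrt{n/N}+2\delta/\lambda\le\eps/30
\]
once $C_1$ is large enough. By Markov's inequality, $\|\Theta^{(T)}-\Theta^\star\|\le\eps/2$ with conditional probability at least $1-1/225$. Both events hold with probability at least $0.99$, and then $\|\Theta^{(T)}-Q\|\le\eps$. Since $Q$ is symmetric, taking the symmetric part does not increase the error. \qed

\subsection{Proofs of Lemma \ref{cov lem} and Theorem \ref{main thm}}\label{app reduce}

Take $M$ from \eqref{reparam}, so that $\Psi(s)=s-A\phi(s)$. As in \cite{oymak}, write $\phi(s)-\phi(s')=D(s-s')$, where $D$ is a diagonal matrix of secant slopes in $[\beta,1]$. Then
\[
\Psi(s)-\Psi(s')=(I-AD)(s-s'),
\]
and the singular values of $I-AD$ lie in $[1/\kappa,2\kappa]$. The first step of the proof of Lemma \ref{lip lem} uses only these bounds, and it shows that the equilibrium exists and is unique. For an $\alpha$-active network, Assumption \ref{ass} holds with $2\kappa$ in place of $\kappa$. Lemma \ref{cov lem} is then Lemma \ref{hess lem} with $\hat\mu=\mu$.

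For Theorem \ref{main thm}, apply Theorem \ref{gen thm} with accuracy $(1-\beta)^2\eps/(8\kappa^2)$. Since $\|R_1\|$ and $\|R_2\|$ are at most $\sqrt2/(1-\beta)$, identity \eqref{decode} shows that
\[
E_1=R_1^T\hat QR_1-\Sigma^{-1}\qquad\text{and}\qquad E_2=R_1^T\hat QR_2-\Sigma^{-1}A
\]
have norm at most $\eps/(4\kappa^2)$. Thus $R_1^T\hat QR_1$ is positive definite and $\|\hat\Sigma\|\le2\kappa$. Finally,
\[
\hat\Sigma-\Sigma=-\hat\Sigma E_1\Sigma\qquad\text{and}\qquad\hat A-A=\hat\Sigma(E_2-E_1A).
\]
Both right sides have norm at most $\eps$. \qed

\subsection{Proof of Corollary \ref{kl cor}}

Apply the previous proof with accuracy $\eps'=c\eps$ for a small constant $c$. This only changes $C$ in \eqref{sample size}, and it also gives $\|\hat\mu-\mu\|\le\eps'$. Define
\[
W=\Sigma^{-1/2}M,\qquad\hat W=\hat\Sigma^{-1/2}[\,I-\hat A\quad\beta\hat A-I\,],\qquad\Delta=\hat W-W,\qquad w=\hat W(\mu-\hat\mu).
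\]
Then $\|\Delta\|+\|w\|\le C\eps'$. For $|t|\le1$ and small $c$, the map $s\mapsto(W+t\Delta)(z(s)-\mu)+tw$ is bi-Lipschitz with constants depending only on $\kappa$. As in Lemma \ref{lip lem}, it is a bijection. The preimage of a standard Gaussian under this map has density
\[
p_t(s)=(2\pi)^{-n/2}\,\big|\det\big((W+t\Delta)S\big)\big|\,\exp\big(-\tfrac12\|(W+t\Delta)(z-\mu)+tw\|^2\big).
\]
Here $S=\partial z/\partial s$ has orthonormal columns and takes finitely many values. The densities $p_0$ and $p_1$ belong to the true and the fitted network.

The function $f(t)=\mathrm{KL}(p_0\|p_t)$ is smooth and nonnegative, and $f(0)=0$. Hence $f'(0)=0$. Moreover,
\[
f''(t)=\E\|\Delta(z-\mu)+w\|^2+\E\operatorname{tr}\Big[\big(((W+t\Delta)S)^{-1}\Delta S\big)^2\Big]\le C\|\Delta\|_F^2+\|w\|^2\le Cn\eps'^2 .
\]
Thus $f(1)\le n\eps^2$ when $c$ is small. Passing from $s$ to $h=\phi(s)$ does not increase the divergence. \qed

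\subsection{Proof of Theorem \ref{lower thm}}

We use the following observation to check activity. Let $\xi\sim\Nn(0,1)$ be independent of a variable $X$ with $\E X^2\le1/16$. Then $X+\xi$ takes each sign with probability at least $\Pro(|X|\le\frac12)\,\Pro(\xi>\frac12)\ge\frac34\cdot0.3>\frac15$.

\noindent{\bf i) The bound $n/\eps^2$:} Let $\mathcal V$ be the space of vectors $v\in\R^n$ with $v_n=0$ and $\sum_iv_i=0$. It has dimension $n-2$. By a volume argument, its ball of radius $6\eps\le1/4$ contains $2^{n-2}$ points at mutual distance at least $3\eps$. For each such point $v$, take $A=e_nv^T$, $b=0$ and $\Sigma=I$. Then $s_i=u_i$ for $i<n$, and $s_n=v^T\phi(u)+u_n$.

The variables $\phi(u_i)$ are i.i.d.\ with variance at most $1$, so $\E(v^T\phi(u))^2\le\|v\|^2$ for all $v\in\mathcal V$. Hence these networks are $2$-conditioned and $\alpha$-active. The divergence between the laws for $v$ and $v'$ is $\frac12\E((v-v')^T\phi(u))^2\le72\eps^2$. An estimate with error at most $\eps$ determines $v$, so Fano's inequality gives
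\[
72N\eps^2+\log2\ge\tfrac23(n-2)\log2 .
\]
For $n\ge5$, this implies $N\ge cn/\eps^2$.

\noindent{\bf ii) The bound $1/\alpha$:} Let $g\sim\Nn(0,I_n)$, and choose $t>0$ with $\Pro(t+g_1<0)=\alpha$. Consider two networks. Both have $s_1=t+g_1$ and $s_i=g_i$ for $i\ge3$. Their second neurons are
\[
s_2=\tfrac14g_1+g_2\qquad\text{and}\qquad s_2=\tfrac14(\phi(s_1)-t)+g_2 .
\]
The first network has $A=0$ and correlated inputs. The second has $A=\frac14e_2e_1^T$ and independent inputs. Both are $2$-conditioned, and both are $\alpha$-active because $|\phi(s_1)-t|\le|g_1|$. Their equilibria coincide whenever $s_1\ge0$, so the laws of $N$ samples are within total variation distance $N\alpha$. The estimator distinguishes the two networks with probability at least $2/3$, which forces $N\alpha\ge1/3$. \qed

\subsection{Proof of Theorem \ref{slope thm}}

With $M$ from \eqref{unknown M}, the map $h\mapsto Mz(h)$ is the composition of $h\mapsto s=\phi^{-1}(h)$ and $s\mapsto s-A\phi(s)$. The first map stretches distances by a factor in $[1,\kappa]$. By the secant argument of Appendix \ref{app reduce}, the second stretches them by a factor in $[1/\kappa,2\kappa]$. The entries of $h$ and $s$ have the same signs. Hence $h$ satisfies Assumption \ref{ass} with $2\kappa^2$ in place of $\kappa$. Theorem \ref{gen thm} gives $\|\hat Q-Q\|\le c\eps$ for any prescribed constant $c$.

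The entries $E_{ii}$ lie in $[1/\kappa,\kappa]$. The decoding consists of sums and products of bounded matrices, extraction of a diagonal, and inversion of the matrices $R_3^TQR_3=E\Sigma^{-1}E$, $E^{-1}$ and $I+E$. The least singular values of these three matrices are at least $\kappa^{-3}$. Extracting a diagonal does not increase the spectral norm. The decoding is therefore $C$-Lipschitz in spectral norm on a ball around $Q$ whose radius depends only on $\kappa$. Taking $c$ small completes the proof. \qed

\section{Supplementary Statistical Results}

We record the published results used above. In the first two, $g\sim\Nn(0,I_n)$.

\begin{lemma}[Gaussian concentration and Poincar\'e inequality \cite{blm}]\label{gauss}
If $f$ is $L$-Lipschitz, then $\Pro(f(g)-\E f(g)\ge t)\le\exp(-t^2/(2L^2))$ for all $t\ge0$. Consequently, $\|f(g)-\E f(g)\|_{L^k}\le CL\sqrt k$ for all $k\ge1$, with an absolute constant $C$. If $f$ is locally Lipschitz and $f(g)$ is square integrable, then $\var[f(g)]\le\E\|\nabla f(g)\|^2$.
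\end{lemma}

\begin{lemma}[First and second order Stein identities \cite{bellec}]\label{stein}
Let $f:\R^n\to\R$ and $V:\R^n\to\R^n$ be Lipschitz, and set $Z=g^TV(g)-\operatorname{div}V(g)$. Then
\[
\E[fZ]=\E[\nabla f^TV]\qquad\text{and}\qquad\E Z^2=\E\|V\|^2+\E\operatorname{tr}[(\nabla V)^2]\le\E\|V\|^2+\E\|\nabla V\|_F^2 .
\]
\end{lemma}

\begin{theorem}[Sums of independent matrices \cite{tropp}]\label{tropp thm}
Let $X^{(1)},\dots,X^{(m)}$ be independent centered $d\times d$ random matrices with $d\ge2$, and let $S$ be their sum. Put $v=\max\{\|\E SS^T\|,\|\E S^TS\|\}$. For an absolute constant $C$,
\[
(\E\|S\|^2)^{1/2}\le C\sqrt{v\log d}+C\log d\,\big(\E\max_t\|X^{(t)}\|^2\big)^{1/2}.
\]
\end{theorem}

\end{document}
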